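# The Sharp Sample Threshold for Gaussian Graphical Model Selection with Strong Edges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Gaussian graphical model with $p$ vertices, maximum degree $d$, and partial correlation at least $\kappa$ in magnitude on every edge. Its graph can be learned from $O(\kappa^{-2}d\log p)$ samples, whatever the condition number. The known lower bound is smaller, and the true sample complexity has been open. This article determines it, with its leading constant, when $\kappa$ is fixed or decays more slowly than every power of $d$. As $d\to\infty$ and $p/d\to\infty$, the optimal worst-case probability of recovery jumps from $0$ to $1$ at
$$n=d+(2+o(1))\,\frac{d\log(p/d)}{\log d}.$$
This is $o(d\log(p/d))$, so sparse regressions cannot be estimated uniformly well at the threshold. The estimator instead reconstructs a short list of candidate neighbourhoods from small fingerprints. We also show that the sample complexity has order $(\kappa^{-2}+d/\log d)\log p$ under every polynomial scaling of $\kappa$ with $d$.

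## I. Introduction

Let the rows of $\mathbf X\in\mathbb R^{n\times p}$ be independent $\mathcal N(0,\Sigma)$ vectors, where $\Theta=\Sigma^{-1}$ is unknown. The graph of the model joins $i\ne j$ when $\Theta_{ij}\neq0$. Let $\mathcal G(p,d,\kappa)$, for $1\le d<p$ and $0<\kappa<1$, be the set of positive definite $\Theta$ whose graph has maximum degree at most $d$ and which satisfy
$$|\Theta_{ij}|\ge\kappa\sqrt{\Theta_{ii}\Theta_{jj}}\quad\text{on every edge}.\tag{1}$$
Nothing is assumed about the eigenvalues or the diagonal of $\Theta$.

**Definition 1.** The sample complexity $n^*(p,d,\kappa)$ is the least $n$ for which some estimator returns the correct graph with probability at least $2/3$ for every $\Theta\in\mathcal G(p,d,\kappa)$.

We study two problems.

P1). Find $n^*$, including its leading constant, when the degree grows and the edges are strong, for example when $\kappa$ is fixed.

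P2). Find the order of $n^*$ when $\kappa$ decays with $d$.

### A. Graphical model selection: Prior art

Neighbourhood Lasso, the graphical Lasso and CLIME are analysed under incoherence or conditioning assumptions [1]–[3]. For the unrestricted class, Wang, Wainwright and Ramchandran [4] proved a lower bound with two terms. The first has order $\kappa^{-2}\log p$. When $\kappa\le1/2$, $d\kappa\to\infty$ and $p/d\to\infty$, the second says that recovery with vanishing error needs
$$n\ge(2-o(1))\,\frac{d\log(p/d)}{\log(d\kappa)}.\tag{2}$$

Misra, Vuffray and Lokhov [5] gave the first upper bound that depends only on $(p,d,\kappa)$:
$$n^*=O(\kappa^{-2}d\log p).\tag{3}$$
The bounds agree in order for bounded $d$, but not for growing $d$. Kelner, Koehler, Meka and Moitra [6] obtained (3) by a faster method and recorded that it is unknown which bound is loose. They settled the question for attractive models, where necessarily $d\le\kappa^{-2}$.

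The general guarantees of [5], [6] need accurate regressions on all sets of about $d$ variables. This requires $n\gtrsim d\log(p/d)$. Below that sample size the minimax risk of sparse regression blows up [7]. Exact thresholds resembling (2) are known for regression with an isotropic design and binary coefficients [8]. In a graphical model, however, the design is unknown and can be arbitrarily ill conditioned.

### B. Contribution of this article

We solve P1 for $\kappa=d^{-o(1)}$. The threshold is the right side of (2) plus $d$ (Corollary 1). Both directions are new. The upper bound improves (3) by a factor of order at least $\log d$, and the lower bound improves the constant in (2) whenever $p$ is polynomial in $d$. For P2, we find the order of $n^*$ outside the window $1\ll d\kappa^2\le d^{o(1)}$ (Corollary 2).

The main step is a list decoder. Near the threshold, the empirical variance of a sparse linear combination can understate its true variance by a factor polynomial in $d$. We show that any factor polynomially smaller than $d\kappa^2$ is harmless. In that case, a sparse combination with small empirical variance that has large coefficients on a few suitable members of a neighbourhood must involve almost the whole neighbourhood.

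Several tools are borrowed. Lemma 2 is the perceptron covering argument of Zhang [9]. Lemma 3 is a margin bound [10], used in the manner of sample compression [11]. Lemma 4 is a form of a known singular value estimate [12]. Union bounds over residual ratios with a parameter-free law are used in [13] to stop greedy regression without knowing the noise variance. The tournament in Section V uses linear tests between convex sets [14]. A different tournament that exploits a lower bound on the coefficients appears in [15].

### C. Notation

We write $k=d+1$, $\theta_j=\sqrt{\Theta_{jj}}$ and $\|b\|_\Sigma^2=b^T\Sigma b$. The normalized coordinates of $b\in\mathbb R^p$ are $\bar b_j=b_j/\theta_j$. The set $S_i$ consists of $i$ and its neighbours.

For $i\in A\subseteq[p]$ and a data matrix $\mathbf X$, put
$$\mathrm{RSS}(i,A)=\min\{\|\mathbf Xb\|^2:\operatorname{supp}b\subseteq A,\ b_i=1\}.$$
The minimizer is $\beta^{i,A}$. The same minimum with $\|b\|_\Sigma^2$ as the objective is $\sigma^2(i,A)$. For a fixed $A$ and $n$ rows, $\mathrm{RSS}(i,A)\sim\sigma^2(i,A)\chi^2_{n-|A|+1}$.

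We often use
$$\mathbb P(|\chi^2_\nu/\nu-1|\ge x)\le2e^{-\nu x^2/8},\qquad 0<x\le1.\tag{4}$$
The letters $c,C,C_0,\dots$ denote positive absolute constants.

### D. Organization

Section II collects geometric facts and Section III builds the list. Section IV establishes the threshold. Section V treats arbitrary edge strength, and Section VI compares the results with earlier bounds. Proofs are in the appendices.

## II. Geometry of the Precision Matrix

Define the unit vectors $v_j=\Theta^{1/2}e_j/\theta_j$ and the normalized rows $b^{(i)}=\Theta e_i/\theta_i$.

**Lemma 1.** For $\Theta\in\mathcal G(p,d,\kappa)$ the following hold.

a). $\bar b_j=\langle v_j,\Sigma^{1/2}b\rangle$. In particular, $|\bar b_j|\le\|b\|_\Sigma$.

b). The vector $b^{(i)}$ has support $S_i$, $\|b^{(i)}\|_\Sigma=\bar b^{(i)}_i=1$, and $|\bar b^{(i)}_j|\ge\kappa$ on $S_i$. Moreover, $\mathbf Xb^{(i)}$ is independent of the columns of $\mathbf X$ other than the $i$th.

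c). $\theta_i^2\sigma^2(i,A)$ equals $1$ if $S_i\subseteq A$, and is at least $1+\kappa^2$ otherwise (as in [6, Lemma 1]).

By part a), normalized coordinates are inner products with unit vectors. The next two lemmas use only this fact, which is why no condition number appears.

**Lemma 2.** For $\rho,\gamma>0$ there is a set of at most $(2p+1)^{4\rho^2/\gamma^2}$ vectors, determined by $\Theta,\rho,\gamma$, with the following property. Whenever $\|b\|_\Sigma\le\rho$, one of these vectors is at $\ell_\infty$ distance less than $\gamma/2$ from $\bar b$.

**Lemma 3.** Let $S\subseteq[p]$ be nonempty, $D>0$ and $r\in\mathbb N$. There are $j_1,\dots,j_r\in S$ such that every $b$ with $\|b\|_\Sigma^2\le D$ and $\min_l|\bar b_{j_l}|\ge\kappa/2$ satisfies
$$|S\setminus\operatorname{supp}b|\le\frac{4|S|}{\kappa}\sqrt{\frac Dr}.$$

*Proofs.* Appendix A.

## III. List Decoding of Neighbourhoods

### A. The residual ratio

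Let $\mathbf X_1$ be a batch of $n_1=k+m$ samples, where $m\ge1$. Put $\omega=(en_1/m)^2$. The residual ratio of a set $A$ is
$$\mathrm{RR}(A)=\min_{b\ne0,\ \operatorname{supp}b\subseteq A}\frac{\|\mathbf X_1b\|^2}{n_1\|b\|_\Sigma^2}.$$
Its law does not depend on $\Sigma$.

**Lemma 4.** If $|A|\le k$, then $\mathbb P(\mathrm{RR}(A)\le t/\omega)\le2t^{m/2}$ for all $t>0$.

*Proof.* Appendix B.

Define the distortion $D$ and the fingerprint length $r$ by
$$D=2\omega\Big(\frac{e^2p}{k}\Big)^{2k/m},\qquad r=\Big\lceil k\Big(\frac{D}{k\kappa^2}\Big)^{1/3}\Big\rceil.\tag{5}$$
A union bound will give $\mathrm{RR}(A)\ge2/D$ for all $A$ of size at most $k$. Note that $r\ll k$ as soon as $D\ll k\kappa^2$.

### B. Construction of the list

**TABLE I. The list decoder.**

> **Input:** $\mathbf X_1$, $d$, $\kappa$.
>
> **Step 1:** Let $\mathcal F=\{b:|\operatorname{supp}b|\le k,\ \|\mathbf X_1b\|^2\le2n_1\}$ and $M_j=\sup_{b\in\mathcal F}|b_j|$.
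>
> **Step 2:** Enumerate all fingerprints. A fingerprint consists of a size $s\in[k]$ and $r$ pairs $(j_l,h_l)\in[p]\times\{0,\dots,p-1\}$.
>
> **Step 3:** For each fingerprint, consider the $b\in\mathcal F$ with $|\operatorname{supp}b|\le s$ and $|b_{j_l}|\ge\kappa M_{j_l}2^{-h_l}$ for all $l$. If any exist, record one support, the first in a fixed order.
>
> **Output:** The list $\mathcal L$ of all sets of size at most $k$ whose symmetric difference with some recorded support has size at most $8r$.

**Proposition 1.** Suppose $D\le p$. Then $|\mathcal L|\le(p+1)^{11r}$. With probability at least $1-2e^{-k}-2pe^{-n_1/8}$, we have $b^{(i)}\in\mathcal F$ and $S_i\in\mathcal L$ for every $i$.

*Proof.* Appendix B.

*Remark 1.* The decoder never needs an accurate estimate of a conditional variance $\theta_j^{-2}$. It guesses the scales of the $r$ fingerprint coordinates, and uses the other coordinates only through the support.

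## IV. The Sharp Threshold

### A. Achievability

Table II selects from the list. A small second batch estimates the scales and removes overfitted candidates. The survivors belong to a small family determined by $\Theta$ alone, so the first batch can be used again to compare them.

**TABLE II. Selection for strong edges.**

> **Input:** Independent batches $\mathbf X_1,\mathbf X_2$ with $n_1,n_2$ rows, and $d,\kappa$. Put $\Lambda=8\omega$.
>
> **Step 1:** From $\mathbf X_1$, compute $\mathcal L$, and then $\beta^{i,A}$ and $\mathrm{RSS}(i,A)$ for all $i\in A\in\mathcal L$.
>
> **Step 2:** Put $V(i,A)=\|\mathbf X_2\beta^{i,A}\|^2/n_2$ and $s_i^2=\min_AV(i,A)$.
>
> **Step 3:** Call $A$ admissible for $i$ if $V(i,A)\le4\Lambda s_i^2$ and $|\beta_j^{i,A}|s_j/s_i\ge\kappa/(4\sqrt\Lambda)$ for all $j\in A$.
>
> **Output:** For each $i$, the admissible set $\hat S_i$ that minimizes $\mathrm{RSS}(i,A)/(n_1-|A|+1)$.

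Here and in Table III, the output is arbitrary if a step is undefined.

**Theorem 1.** Fix $\varepsilon\in(0,1]$. Let $d\to\infty$, $p/d\to\infty$ and $\kappa\ge d^{-1/7}$. Put
$$N_+=\frac{2d\log(p/d)}{\log(d\kappa^2)}.$$
If $n\ge d+(1+\varepsilon)N_+$, then Table II with $m=\lceil(1+\varepsilon/2)N_+\rceil$ and $n_2=n-n_1$ returns $\hat S_i=S_i$ for all $i$ with probability $1-o(1)$, uniformly over $\mathcal G(p,d,\kappa)$.

*Proof.* Appendix C.

### B. Converse

Like the bound (2), the converse hides a clique. We give the clique random continuous weights. These absorb the information in $d$ of the samples.

**Theorem 2.** Let $n\ge d$ and $R=1+4k\kappa/(1-\kappa)$. For every estimator there is a model in $\mathcal G(p,d,\kappa)$ on which the probability of recovering the graph is at most
$$10^{-d}+\Big(\frac{C_1k}{p}\Big)^kR^{(n-d)/2}.\tag{6}$$

*Proof.* Appendix D.

**Corollary 1.** Let $d\to\infty$ and $p/d\to\infty$. Suppose $\kappa$ and $1-\kappa$ are both $d^{-o(1)}$, which includes every fixed $\kappa\in(0,1)$. Put $N=2d\log(p/d)/\log d$ and fix $\varepsilon\in(0,1)$. The optimal worst-case probability of recovery tends to $1$ if $n\ge d+(1+\varepsilon)N$, and to $0$ if $n\le d+(1-\varepsilon)N$. Hence
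$$n^*(p,d,\kappa)=d+(2+o(1))\,\frac{d\log(p/d)}{\log d}.$$

*Proof.* Both $\log(d\kappa^2)$ and $\log R$ are $(1+o(1))\log d$. The first claim follows from Theorem 1 with $\varepsilon/2$. For the second, we may assume $n\ge d$, since extra samples can be ignored. The logarithm of the second term of (6) is then at most $-(\varepsilon-o(1))\,d\log(p/d)$. ∎

## V. Arbitrary Edge Strength

For small $\kappa$, the comparison of residuals in Table II is too noisy. At the cost of a constant factor, we replace it by the tournament in Table III. Below, $K_0$ and $C_2$ are large absolute constants and
$$n_\circ=\Big(\frac1{\kappa^2}+\frac{d}{\log(2+d\kappa^2)}\Big)\log p,\qquad n'=\lceil C_2n_\circ\rceil,\qquad\tau=\frac\kappa2.$$

**TABLE III. Selection for arbitrary $\kappa$.**

> **Step 1:** If $d\kappa^2\ge K_0$, obtain $\mathcal L$ from Table I with $m=\lceil8k\log(e^2p)/\log(d\kappa^2)\rceil$. Otherwise let $\mathcal L$ contain all sets of size at most $k$.
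>
> **Step 2:** On a second batch of $n'$ samples, compute $s_j^2=\min_{A:\,j\in A\in\mathcal L}\mathrm{RSS}(j,A)/n'$.
>
> **Step 3:** Let $\mathbf X$ be a third batch of $n'$ samples, with column $j$ divided by $s_j$. For each $i$, let $y$ be column $i$ and perform Steps 4 and 5.
>
> **Step 4:** A candidate $T$ is a set $A\setminus\{i\}$, with $i\in A\in\mathcal L$, together with a sign $\mathrm{sgn}_T(j)$ for each element. Let $w(T|T')$ be the shortest vector $\mathbf Xb$ such that $\operatorname{supp}b\subseteq T\cup T'$ and $\mathrm{sgn}_T(j)b_j\ge\tau$ for all $j\in T\setminus T'$.
>
> **Step 5:** Any two candidates with different underlying sets play a match. Name them so that $w=w(T|T')$ is at least as long as $w(T'|T)$. Then $T$ wins if $\langle y,w\rangle>\|w\|^2/2$, and $T'$ wins otherwise.
>
> **Output:** For each $i$, a candidate that wins all its matches.

**Theorem 3.** If $\kappa\le1/2$ and $p\ge Cd$, then
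$$c\Big(\frac1{\kappa^2}+\frac d{\log(2+d)}\Big)\log p\ \le\ n^*\ \le\ C\Big(\frac1{\kappa^2}+\frac d{\log(2+d\kappa^2)}\Big)\log p.$$
Table III attains the upper bound.

*Proof.* Appendix E.

**Corollary 2.** Fix $\delta>0$. Under the assumptions of Theorem 3, if $d\kappa^2\le1/\delta$ or $d\kappa^2\ge d^\delta$, then
$$n^*\asymp_\delta\Big(\frac1{\kappa^2}+\frac d{\log(2+d)}\Big)\log p.$$
This covers $\kappa\asymp d^{-\alpha}$ for every fixed $\alpha\ge0$.

## VI. Comparison with Earlier Bounds

Take $\kappa$ fixed and $p=d^a$ with $a>1$. The upper bound (3) has order $d\log d$, and the lower bound (2) is $(2a-2+o(1))d$. Corollary 1 gives
$$n^*=(2a-1+o(1))\,d,$$
so neither earlier bound is exact. If instead $\log p/\log d\to\infty$, the additive $d$ is negligible and (2) is attained with its constant.

The models used in Theorem 2 consist of one clique and isolated vertices. Corollary 1 therefore shows that learning an arbitrary model with strong edges costs asymptotically no more than locating one clique with unknown weights.

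*Remark 2.* The estimators solve $p^{O(d)}$ convex quadratic programs. Like those of [5] and the general estimator of [6], they are not efficient when $d$ grows.

## VII. Conclusion and Future Research

We found the exact sample threshold for Gaussian graphical model selection with strong edges, and its order under every polynomial scaling of the edge strength.

Two statistical questions are left open. For $\kappa=d^{-\alpha}$ with $\alpha>0$, we do not determine the leading constant: Theorem 1 involves $\log(d\kappa^2)$, whereas Theorem 2 involves $\log(d\kappa)$. In the window $1\ll d\kappa^2\le d^{o(1)}$, the bounds of Theorem 3 differ by a factor of up to $O(\log d/\log\log d)$.

## Appendix A: Proofs of Lemmas 1–3

*Lemma 1.* Part a) follows from $\Theta^{1/2}\Sigma^{1/2}=I$ and the Cauchy–Schwarz inequality.

For b), note that $\Sigma^{1/2}b^{(i)}=v_i$ and $\bar b^{(i)}_j=\langle v_i,v_j\rangle=\Theta_{ij}/(\theta_i\theta_j)$. Independence follows from $\Sigma b^{(i)}=e_i/\theta_i$.

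For c), observe that $\theta_i^2\sigma^2(i,A)$ is the minimum of $\|b\|_\Sigma^2$ over $b$ supported on $A$ with $\bar b_i=1$. For such $b$, the vector $u=\Sigma^{1/2}b-v_i$ is orthogonal to $v_i$, so $\|b\|_\Sigma^2=1+\|u\|^2$. If $S_i\subseteq A$, the choice $b=b^{(i)}$ gives $u=0$. If $j\in S_i\setminus A$, then $\langle v_j,u\rangle=-\langle v_j,v_i\rangle$, so $\|u\|\ge\kappa$. ∎

*Lemma 2.* Let $u=\Sigma^{1/2}b$ and $u_0=0$. While some $j$ has $|\langle v_j,u-u_t\rangle|\ge\gamma/2$, set
$$u_{t+1}=u_t+\tfrac\gamma2\operatorname{sign}(\langle v_j,u-u_t\rangle)\,v_j.$$
Each step lowers $\|u-u_t\|^2$ by at least $\gamma^2/4$. The process therefore stops within $4\rho^2/\gamma^2$ steps. At that point $(\langle v_j,u_t\rangle)_j$ is the required approximation to $\bar b$. Each step has $2p$ possible moves, which gives the count. ∎

*Lemma 3.* Let $\phi(x)=\max(0,1-2|x|/\kappa)$, which is $(2/\kappa)$-Lipschitz. Draw $J_1,\dots,J_r$ independently and uniformly from $S$, and put
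$$\Delta=\sup_{\|u\|^2\le D}\Big[\frac1{|S|}\sum_{j\in S}\phi(\langle v_j,u\rangle)-\frac1r\sum_{l=1}^r\phi(\langle v_{J_l},u\rangle)\Big].$$
Let $\epsilon_l$ be independent uniform signs. Symmetrization and contraction [16, Lemmas 26.2 and 26.9] give
$$\mathbb E\Delta\le2\cdot\frac2\kappa\cdot\sqrt D\;\mathbb E\Big\|\frac1r\sum_l\epsilon_lv_{J_l}\Big\|\le\frac4\kappa\sqrt{\frac Dr}.$$
Fix a realization $j_1,\dots,j_r$ for which $\Delta$ obeys this bound. For $b$ as in the lemma, take $u=\Sigma^{1/2}b$. The second average in $\Delta$ vanishes. The first is at least $|S\setminus\operatorname{supp}b|/|S|$, since $\phi(0)=1$. ∎

## Appendix B: Proofs of Lemma 4 and Proposition 1

*Lemma 4.* Enlarging $A$ can only decrease $\mathrm{RR}(A)$, so assume $|A|=k$. After whitening, $n_1\mathrm{RR}(A)$ is the least eigenvalue $\lambda$ of $W=Z^TZ$, where $Z$ is an $n_1\times k$ standard Gaussian matrix.

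Let $v$ be a corresponding unit eigenvector, and let $u$ be an independent uniform unit vector. Then
$$u^TW^{-1}u\ge B/\lambda,\qquad B=\langle u,v\rangle^2.$$
Here $B\sim\mathrm{Beta}(\frac12,\frac{k-1}2)$ is independent of $W$, and $1/(u^TW^{-1}u)\sim\chi^2_{m+1}$. Taking moments of order $q=m/2$ gives
$$\mathbb E\lambda^{-q}\le\frac{\mathbb E(\chi^2_{m+1})^{-q}}{\mathbb EB^q}=\frac{\pi\,2^{-q}\,\Gamma(n_1/2)}{\Gamma(k/2)\,\Gamma(q+\frac12)^2}.$$
We have $\Gamma(n_1/2)/\Gamma(k/2)\le(n_1/2)^q$. Stirling's lower bound gives $\Gamma(q+\frac12)^2\ge(2\pi/e)(q/e)^{2q}$. Hence $\mathbb E\lambda^{-q}\le2(\omega/n_1)^q$, and Markov's inequality finishes the proof. ∎

*Proposition 1.* There are $kp^{2r}$ fingerprints, and each contributes at most $(p+1)^{8r}$ sets. This proves the bound on $|\mathcal L|$.

Apply Lemma 4 with $t=(e^2p/k)^{-2k/m}$ to all $\binom pk\le(ep/k)^k$ sets of size $k$. With probability at least $1-2e^{-k}$, all their residual ratios exceed $t/\omega=2/D$. In that case
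$$\|b\|_\Sigma^2\le D\quad\text{for all }b\in\mathcal F.\tag{7}$$
By (4), all $b^{(i)}$ lie in $\mathcal F$ with probability at least $1-2pe^{-n_1/8}$. Assume both events.

Since $b^{(j)}_j=\theta_j$, Lemma 1a) and (7) give $\theta_j\le M_j\le\sqrt D\,\theta_j$. As $D\le p$, there is $h(j)\in\{0,\dots,p-1\}$ with
$$\theta_j/2<M_j2^{-h(j)}\le\theta_j.$$

Fix $i$ and take $j_1,\dots,j_r$ from Lemma 3 with $S=S_i$. Consider the fingerprint with $s=|S_i|$ and pairs $(j_l,h(j_l))$. The vector $b^{(i)}$ meets the conditions of Step 3, so a support $A=\operatorname{supp}b$ is recorded. This $b$ satisfies (7) and $|\bar b_{j_l}|\ge\kappa/2$ for all $l$. Since $r^3\ge Dk^2/\kappa^2$, Lemma 3 gives
$$|S_i\setminus A|\le\frac{4k}\kappa\sqrt{\frac Dr}\le4r.$$
Finally, $|A|\le|S_i|$ implies $|A\setminus S_i|\le4r$. Therefore $S_i\in\mathcal L$. ∎

## Appendix C: Proof of Theorem 1

### A. Sizes of the parameters

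For large $d$ we have $\log(p/d)\ge1$, and so $\log p\le(1+\log d)\log(p/d)$. Thus
$$N_+\ge\frac{2d}{\log d},\qquad N_+\ge\frac{d\log p}{\log^2d}.$$
The first inequality gives $\omega,\Lambda=O(\log^2d)$. Since $p/d\to\infty$,
$$\frac{2k}m\log\frac{e^2p}k\le\frac{1+o(1)}{1+\varepsilon/2}\log(d\kappa^2)\le\Big(1-\frac\varepsilon3+o(1)\Big)\log(d\kappa^2).$$
Also $d\kappa^2\ge d^{5/7}$. Hence, for large $d$, we have $D\le(d\kappa^2)^{1-\varepsilon/4}\le p$ and $r=O(d^{1-\varepsilon/17})$. Using $n_2\ge\varepsilon N_+/2-2$ and $\kappa^{-6}\le d^{6/7}$, we obtain
$$r\log p=o(n_2),\qquad\Lambda^6\kappa^{-6}\log p=o(m).\tag{8}$$

### B. Four events of probability $1-o(1)$

Put $c^{i,A}=\theta_i\beta^{i,A}$ and $\gamma=\kappa/(32\Lambda^2)$. Let $\mathcal T$ be the family of supports, of size at most $k$, of vectors $b$ with $\|b\|_\Sigma\le1$ and $|\bar b_j|\ge\gamma$ throughout the support. This family is nonrandom and contains every $S_i$.

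An approximation from Lemma 2 determines such a support, by thresholding at $\gamma/2$. Therefore
$$\log(p|\mathcal T|)\le C\Lambda^4\kappa^{-2}\log p.\tag{9}$$

**E1).** For all $i$: $S_i\in\mathcal L$, $b^{(i)}\in\mathcal F$ and $\mathrm{RR}(S_i)\ge1/(4\omega)$.

This follows from Proposition 1, Lemma 4 with $t=1/4$, and (8).

**E2).** For all $i\in A\in\mathcal L$: $\frac12\le V(i,A)/\|\beta^{i,A}\|_\Sigma^2\le2$.

Given $\mathbf X_1$, each ratio is distributed as $\chi^2_{n_2}/n_2$. Apply (4), the bound on $|\mathcal L|$, and (8).

**E3).** For all $i\in A\in\mathcal T$:
$$\Big|\frac{\mathrm{RSS}(i,A)}{(n_1-|A|+1)\,\sigma^2(i,A)}-1\Big|\le\frac{\kappa^2}4.$$

Each inequality fails with probability at most $2e^{-m\kappa^4/128}$. Apply (8) and (9).

**E4).** For all $A\in\mathcal T$, all $i$ with $S_i\subseteq A$, and all $j\in A$: $|\bar c^{i,A}_j-\bar b^{(i)}_j|<\kappa/(8\Lambda)$.

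The difference is zero for $j=i$. On $A\setminus\{i\}$, the vector $b^{(i)}-c^{i,A}$ consists of the coefficients from regressing $\mathbf X_1b^{(i)}$ on those columns. By Lemma 1b), its $j$th entry is, given those columns, centred Gaussian with variance $1/\mathrm{RSS}(j,A\setminus\{i\})$.

By Lemma 1c) and (4), $\theta_j^2\mathrm{RSS}(j,A\setminus\{i\})\ge m/2$ except with probability $2e^{-m/32}$. So each inequality fails with probability at most
$$2e^{-m/32}+2e^{-m\kappa^2/(256\Lambda^2)}.$$
There are at most $p^2|\mathcal T|$ inequalities. Apply (8) and (9) again.

### C. Correctness on E1–E4

Every $c^{i,A}$ has $\bar c^{i,A}_i=1$, so $\|c^{i,A}\|_\Sigma\ge1$. By E1 and the optimality of least squares,
$$\|c^{i,S_i}\|_\Sigma^2\le\frac{4\omega}{n_1}\|\mathbf X_1c^{i,S_i}\|^2\le\frac{4\omega}{n_1}\|\mathbf X_1b^{(i)}\|^2\le\Lambda.$$
By E2, it follows that $\frac12\le\theta_i^2s_i^2\le2\Lambda$ for every $i$. Consequently,
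$$\frac{|\bar c_j^{i,A}|}{2\sqrt\Lambda}\le\frac{|\beta_j^{i,A}|\,s_j}{s_i}\le2\sqrt\Lambda\,|\bar c_j^{i,A}|.\tag{10}$$

*The set $S_i$ is admissible.* We have $V(i,S_i)\le2\Lambda/\theta_i^2\le4\Lambda s_i^2$. By E4, $|\bar c_j^{i,S_i}|\ge\kappa/2$ on $S_i$. The left inequality of (10) then gives the second condition.

*Every admissible set lies in $\mathcal T$.* If $A$ is admissible for $i$, then E2 and (10) give
$$\|c^{i,A}\|_\Sigma^2\le16\Lambda^2,\qquad|\bar c_j^{i,A}|\ge\frac\kappa{8\Lambda}\quad(j\in A).\tag{11}$$
The vector $c^{i,A}/(4\Lambda)$ shows that $A\in\mathcal T$.

*No other set is selected.* A proper superset of $S_i$ cannot be admissible, because (11) would contradict E4. If an admissible set omits an element of $S_i$, then by Lemma 1c) and E3 its score is at least $(1+\kappa^2)(1-\kappa^2/4)/\theta_i^2$. The score of $S_i$ is at most $(1+\kappa^2/4)/\theta_i^2$, which is smaller. Hence $\hat S_i=S_i$. ∎

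## Appendix D: Proof of Theorem 2

Let $a^2=\kappa/(1-\kappa)$, so that $R=1+4a^2k$. Choose $S$ uniformly among the sets of size $k$. Choose $w$ supported on $S$, with independent entries uniform on $[a,2a]$. Put $\Theta=I+ww^T$.

The graph is the clique on $S$. Each edge has strength
$$\frac{w_iw_j}{\sqrt{(1+w_i^2)(1+w_j^2)}}\ge\frac{a^2}{1+a^2}=\kappa,$$
so $\Theta\in\mathcal G(p,d,\kappa)$.

Let $Q$ be the law of $\mathbf X$ when $\Theta=I$. The likelihood ratio with respect to $Q$ is
$$L_{S,w}=(1+\|w\|^2)^{n/2}e^{-\|\mathbf Xw\|^2/2}\le R^{n/2}e^{-\|\mathbf Xw\|^2/2}.$$
The prior density of $w_S$ is $a^{-k}$, and $\|w\|^2/(2a^2)\le2k$ on its support. Writing $\mathbf X_S$ for the columns in $S$, we get
$$\begin{aligned}\mathbb E_wL_{S,w}&\le R^{n/2}a^{-k}e^{2k}\int_{\mathbb R^k}e^{-\|\mathbf X_Sz\|^2/2-\|z\|^2/(2a^2)}\,dz\\&=R^{n/2}(e^2\sqrt{2\pi})^k\det(I+a^2\mathbf X_S^T\mathbf X_S)^{-1/2}.\end{aligned}\tag{12}$$

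We next bound this determinant from below under the model $(S,w)$. Let the columns of $O\in\mathbb R^{k\times d}$ be an orthonormal basis of the orthogonal complement of $w_S$. Then $Z=\mathbf X_SO$ is an $n\times d$ standard Gaussian matrix, and $\mathbf X_S\mathbf X_S^T\succeq ZZ^T$. If $Z_0$ denotes the first $d$ rows of $Z$, then
$$\det(I+a^2\mathbf X_S^T\mathbf X_S)\ge\max\{1,\ a^{2d}\det(Z_0)^2\}.$$

The variable $\det(Z_0)^2$ is a product of independent $\chi^2_1,\dots,\chi^2_d$ variables, and $\mathbb E(\chi^2_l)^{-1/4}\le Cl^{-1/4}$. By Markov's inequality and $d!\ge(d/e)^d$, there is an absolute $C'$ such that $\det(Z_0)^2\ge(d/C')^d$ except with probability $10^{-d}$. Since $R\le(1+8C')\max\{1,a^2d/C'\}$, the event
$$\mathcal E_S=\{\det(I+a^2\mathbf X_S^T\mathbf X_S)\ge(R/C_0)^d\},\qquad C_0=1+8C',$$
has probability at least $1-10^{-d}$ for every $w$.

Let $\mathcal A_S$ be the event that the estimator returns the clique on $S$. These events are disjoint. By (12), the average probability of success is at most
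$$10^{-d}+\binom pk^{-1}\sum_S\mathbb E_Q\big[\mathbf 1_{\mathcal A_S\cap\mathcal E_S}\,\mathbb E_wL_{S,w}\big]\le10^{-d}+\binom pk^{-1}C_1^k\,R^{(n-d)/2},$$
where $C_1=e^2\sqrt{2\pi C_0}$. Now use $\binom pk\ge(p/k)^k$. ∎

## Appendix E: Proof of Theorem 3

### A. Lower bound

The term $\kappa^{-2}\log p$ is due to [4]. It also follows from Fano's inequality: each of the $\binom p2$ models $I+\kappa(e_ie_j^T+e_je_i^T)$ has Kullback–Leibler divergence at most $2\kappa^2$ from $\mathcal N(0,I)$.

For the other term, take $p\ge100C_1^2k$, so that $(C_1k/p)^k\le10^{-k}(k/p)^{k/2}$. Since $R\le1+4k$, the bound (6) is below $2/3$ whenever $0\le n-d\le k\log(p/k)/\log(1+4k)$. Hence
$$n^*\ge d+\frac{k\log(p/k)}{\log(1+4k)}\ge\frac{d\log p}{\log(1+4k)}.$$

### B. The list and the scales

Put $K=d\kappa^2$ and note that $n_\circ\ge cd$. If $K\ge K_0$, then $m\ge k$, and (5) gives $D\le60K^{1/4}\le p$ and $r\le5kK^{-1/4}$. Proposition 1 then applies. If $K<K_0$, we have directly $\log|\mathcal L|\le k\log(p+1)$.

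In both cases Step 1 uses $O(n_\circ)$ samples, $\log|\mathcal L|=O(n_\circ)$, and $\mathcal L$ contains every $S_i$ with probability at least $0.99$.

The singular values of an $n'\times u$ standard Gaussian matrix lie within $\sqrt u+t$ of $\sqrt{n'}$ with probability at least $1-2e^{-t^2/2}$ [17]. Take a union bound over pairs $A,A'\in\mathcal L$. For large $C_2$, with probability at least $0.99$ both later batches satisfy
$$\tfrac12\|b\|_\Sigma^2\le\|\mathbf Xb\|^2/n'\le2\|b\|_\Sigma^2\quad\text{whenever }\operatorname{supp}b\subseteq A\cup A'.\tag{13}$$

By Lemma 1c), $\theta_j^2s_j^2\in[\frac12,2]$. Condition on the first two batches, and let $\Theta$ now denote the rescaled model of Step 3. It has the same graph, satisfies (1), and has $\theta_j^2\in[\frac12,2]$. Property (13) is unchanged by rescaling.

### C. The true neighbourhood wins every match

Fix $i$ and condition on all other columns of $\mathbf X$. We use (13) only for vectors with $b_i=0$, and this part of (13) depends only on those columns. We have $y=\mathbf X\beta^*+\xi$, where $\beta_i^*=0$, $\beta_j^*=-\Theta_{ij}/\Theta_{ii}$ for $j\ne i$, and $\xi\sim\mathcal N(0,\theta_i^{-2}I)$. Let $S$ be the signed support of $\beta^*$. On $S$, $|\beta_j^*|\ge\kappa\theta_j/\theta_i\ge\tau$.

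Consider a match between $S$ and $T$, and let $w$ be the vector it uses. Let $(z_j)_{j\in S\cup T}$ be the dual basis of the columns indexed by $S\cup T$, within their span. Thus $\langle z_j,\mathbf Xb\rangle=b_j$ for $b$ supported on $S\cup T$. Lemma 1a) and (13) give $\|z_j\|\le2/\sqrt{n'}$.

The optimality conditions of the quadratic program defining $w$ give
$$w=\sum_j\alpha_j\,\mathrm{sgn}(j)\,z_j,\qquad\alpha_j\ge0,\qquad\tau\sum_j\alpha_j=\|w\|^2,\tag{14}$$
where the sums run over the constrained indices. If $w=w(T|S)$, then $\langle\mathbf X\beta^*,w\rangle=0$. If $w=w(S|T)$, then $\langle\mathbf X\beta^*,w\rangle\ge\|w\|^2$. In either case $S$ wins provided that
$$|\langle\xi,w\rangle|<\|w\|^2/2.\tag{15}$$

The underlying sets differ, so $w$ satisfies at least one constraint $|\langle z_j,w\rangle|\ge\tau$. Hence $\|w\|^2\ge n'\tau^2/4$. The integer $\ell=\lceil\|w\|^2/(n'\tau^2)\rceil$ therefore satisfies
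$$\ell n'\tau^2/4\le\|w\|^2\le\ell n'\tau^2.$$

We count the signed sets $P=T\setminus S$ that can occur with a given $\ell$. Write $w(T|S)=\mathbf Xb$. This vector is no longer than $w$, so $\|b\|_\Sigma^2\le2\ell\tau^2$. Outside $S$, the vector $\bar b$ has signed support $P$, with nonzero entries at least $\tau/\sqrt2$ in magnitude. By Lemma 2, there are at most $(2p+1)^{16\ell}$ possible sets $P$.

The set $P$ determines $S\cup T$ and hence the dual basis. By (14), $w$ belongs to
$$\mathcal C(P,\ell)=\Big\{x=\sum_{j\in S\cup P}a_jz_j:\ \|a\|_1\le\ell n'\tau,\ \|x\|^2\le\ell n'\tau^2\Big\}.$$
Put $L=\log(2p+1)$ and $F=\sup_{x\in\mathcal C(P,\ell)}|\langle\xi,x\rangle|$. The $\ell_1$ constraint and the Gaussian maximal inequality give $\mathbb EF\le4\ell\tau\sqrt{n'L}$. The Euclidean constraint and Gaussian concentration give
$$\mathbb P\big(F>\mathbb EF+2\tau\sqrt{\ell n't}\big)\le e^{-t}.$$

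Take $t=20\ell L$ and sum over $P$, $\ell$ and $i$. Except with probability $p\sum_{\ell\ge1}(2p+1)^{-4\ell}<0.01$, every match involving a true neighbourhood has
$$|\langle\xi,w\rangle|\le13\,\ell\tau\sqrt{n'L}\le52\,\|w\|^2\sqrt{\frac{L}{n'\tau^2}}.$$
For large $C_2$ this implies (15). Thus $S$ wins all its matches, and every candidate with a different underlying set loses to $S$. The total probability of failure is below $1/3$. ∎

## References

[1] N. Meinshausen and P. Bühlmann, "High-dimensional graphs and variable selection with the Lasso," *Ann. Statist.*, vol. 34, 2006.

[2] P. Ravikumar, M. J. Wainwright, G. Raskutti and B. Yu, "High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence," *Electron. J. Stat.*, vol. 5, 2011.

[3] T. Cai, W. Liu and X. Luo, "A constrained $\ell_1$ minimization approach to sparse precision matrix estimation," *J. Amer. Statist. Assoc.*, vol. 106, 2011.

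[4] W. Wang, M. J. Wainwright and K. Ramchandran, "Information-theoretic bounds on model selection for Gaussian Markov random fields," in *Proc. ISIT*, 2010.

[5] S. Misra, M. Vuffray and A. Y. Lokhov, "Information theoretic optimal learning of Gaussian graphical models," in *Proc. COLT*, 2020. arXiv:1703.04886.

[6] J. Kelner, F. Koehler, R. Meka and A. Moitra, "Learning some popular Gaussian graphical models without condition number bounds," in *Proc. NeurIPS*, 2020. arXiv:1905.01282.

[7] N. Verzelen, "Minimax risks for sparse regressions: Ultra-high dimensional phenomenons," *Electron. J. Stat.*, vol. 6, 2012.

[8] G. Reeves, J. Xu and I. Zadik, "The all-or-nothing phenomenon in sparse linear regression," in *Proc. COLT*, 2019.

[9] T. Zhang, "Covering number bounds of certain regularized linear function classes," *J. Mach. Learn. Res.*, vol. 2, 2002.

[10] V. Koltchinskii and D. Panchenko, "Empirical margin distributions and bounding the generalization error of combined classifiers," *Ann. Statist.*, vol. 30, 2002.

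[11] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," manuscript, 1986.

[12] Z. Chen and J. J. Dongarra, "Condition numbers of Gaussian random matrices," *SIAM J. Matrix Anal. Appl.*, vol. 27, 2005.

[13] S. Kallummil and S. Kalyani, "Signal and noise statistics oblivious sparse reconstruction using OMP/OLS," arXiv:1707.08712, 2017.

[14] A. Goldenshluger, A. Juditsky and A. Nemirovski, "Hypothesis testing by convex optimization," *Electron. J. Stat.*, vol. 9, 2015.

[15] M. Gao, W. M. Tai and B. Aragam, "KL-BSS: Rethinking optimality for neighbourhood selection in structural equation models," arXiv:2306.02244.

[16] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press, 2014.

[17] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I. North-Holland, 2001.
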